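\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{The Limit Laws of U-Statistics under Conditional Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han proved that a bounded U-statistic of order $r$ concentrates at the root-$T$ rate if the data remain geometrically strongly mixing after any $r-1$ observations are conditioned on. This paper asks what the normalized statistic can converge to. If $J$ observations may be conditioned on, the answer is governed by $m=\lfloor J/(r-1)\rfloor$. For $m=0$ the law of large numbers can fail. For $m=1$, which includes Han's setting, the subsequential limits are exactly the centered subgaussian laws. For larger $m$ the cumulants of orders $3,\ldots,m$ vanish in the limit, and every centered subgaussian law with this property is a limit after an arbitrarily small Gaussian contamination. No finite $J$ gives a central limit theorem, even for stationary data with arbitrarily fast mixing. Normality is restored by allowing every $J$, or by adding $\beta$-mixing with no rate. The constructions rest on a representation of subgaussian laws as sums of $m$-wise independent Gaussian variables.
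\end{abstract}

\section{Introduction}

Let $\{X_t\}_{t\in\Z}$ be random variables with a common law $P_X$ on a standard Borel space $\mathcal X$. For $r\geq2$ and a symmetric kernel $h:\mathcal X^r\to\R$, write
\[
U_T:=\binom Tr^{-1}\sum_{1\leq t_1<\cdots<t_r\leq T}h(X_{t_1},\ldots,X_{t_r}),\qquad
\theta(h):=\int h\,dP_X^{\otimes r},\qquad
W_T:=\sqrt T\,(U_T-\E U_T).
\]
For independent data and a bounded kernel, $W_T$ is asymptotically normal and has subgaussian tails \cite{H48,H63}. Extensions of these two facts to time series mostly take one of two routes.
\begin{itemize}
\item Under $\beta$-mixing at a polynomial rate, asymptotic normality holds for measurable kernels. This goes back to Yoshihara \cite{Y76}; see Giraudo \cite{G26} for recent results of every order.
\item Under $\alpha$-mixing, the kernel is required to have some regularity. Dehling and Wendler \cite{DW10} obtain a central limit theorem in this way, and Shen, Han and Witten \cite{SHW20} obtain exponential inequalities.
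\end{itemize}

Han \cite{Han18} found a third route to the tail bound. It uses neither $\beta$-mixing nor regularity of the kernel, and asks instead that $\alpha$-mixing survive conditioning on at most $r-1$ observations. We call this Assumption {\bf(C$_{r-1}$)} and state it in Section \ref{sec:main}.

\begin{proposition}[{\cite[Theorem 3.1]{Han18}}]\label{prop:han}
Suppose {\bf(C$_{r-1}$)} holds and $|h|\leq M$. There is $c>0$ such that, for all large $T$ and all $x\geq0$,
\[
\P(|U_T-\E U_T|\geq x)\leq2\exp\Big(-\frac{cTx^2}{M^2+Mx(\log T)(\log\log4T)}\Big).
\]
\end{proposition}

Stationarity is not needed here. The proposition makes $W_T$ tight, with subgaussian limit points. This paper asks what those limit points are, and how they depend on the number of observations that may be conditioned on.

One would expect them to be Gaussian. Indeed, Han's proof writes $W_T$ as an average of normalized sums, each of which is bounded termwise and conditionally mixing. However, nothing forces these sums to be \emph{jointly} Gaussian in the limit. The following recent result, which confirms a conjecture of Talagrand, shows how much room this leaves.

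\begin{proposition}[{Song \cite[Theorem 0.4]{S26}}]\label{prop:song}
For every centered subgaussian law $\mu$ on $\R$ there are a constant $c>0$ and standard Gaussian variables $G_1,G_2,G_3$, not necessarily independent, such that $c(G_1+G_2+G_3)$ has law $\mu$.
\end{proposition}

We show that conditioning on $J$ observations controls the joint behavior of exactly $m=\lfloor J/(r-1)\rfloor$ of Han's sums. In one direction, the cumulants of $W_T$ of orders $3,\ldots,m$ tend to zero. In the other, every sum of $m$-wise independent standard Gaussian variables is a limit point in some example. We then prove an $m$-wise independent counterpart of Proposition \ref{prop:song}, which shows that the two directions match.

Three consequences concern Han's assumptions directly. The number $r-1$ cannot be lowered. Raising it to any finite number does not yield normality. The $\beta$-mixing rate that he uses to control the bias is unnecessary. We close Section \ref{sec:main} with a central limit theorem for arbitrary bounded kernels that covers some functional time series which are not $\beta$-mixing.

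\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$. Intervals of time are intervals of integers. For $A\subset\Z$ put $X_A=(X_t)_{t\in A}$, and let $\max\emptyset=-\infty$. The letter $\tau$ denotes an $r$-element subset of $\Z$, with elements $t_1<\cdots<t_r$. The $k$th cumulant is $\kappa_k$, and $\kappa(Y_1,\ldots,Y_k)$ is a joint cumulant. A law $\mu$ is subgaussian if $\int e^{ax^2}d\mu<\infty$ for some $a>0$. Variables are $m$-wise independent if any $m$ of them are independent. A fair sign is uniform on $\{-1,1\}$. We write $a\lesssim b$ if $a\leq Cb$, where the constant $C$ may change from line to line.

\section{Main results}\label{sec:main}

For two sigma fields and a probability measure $\mathbb Q$, let
\[
\alpha(\mathcal A,\mathcal B;\mathbb Q)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb Q(A\cap B)-\mathbb Q(A)\mathbb Q(B)|.
\]
Let $\cF_I$ be the sigma field generated by $X_I$. For a finite set $D\subset\Z$ and $n\geq1$, the conditional mixing coefficient is
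\[
\alpha(n;D):=\sup_{j>\max D}\alpha\big(\cF_{(\max D,\,j]},\,\cF_{[j+n,\infty)};\,\P(\cdot\mid X_D)\big).
\]
The choice $D=\emptyset$ gives the usual $\alpha$-mixing coefficient. The coefficient $\beta(n)$ is the supremum over $j$ of the total variation distance between the law of $(X_{(-\infty,j]},X_{[j+n,\infty)})$ and the product of its two marginals.

\subsection{Main theorem}

We use two assumptions. The integer $J\geq0$ in the first is called the \emph{depth}.
\begin{itemize}
\item {\bf Assumption (C$_J$).} There are $C_0,\gamma>0$ such that $\alpha(n;D)\leq C_0e^{-\gamma n}$ a.s. for all $n\geq1$ and all $D$ with $|D|\leq J$.
\item {\bf Assumption (H).} The kernel is symmetric and measurable, and $|h|\leq M$ for some $M<\infty$.
\end{itemize}
Assumption (A2) of \cite{Han18} is {\bf(C$_{r-1}$)} restricted to sets $D$ of positive indices. The difference is immaterial: our positive results use only such sets, and our examples work for all $D$.

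Let $\cL_{r,J}$ be the set of all subsequential weak limits of $W_T$, over all identically distributed sequences satisfying {\bf(C$_J$)} and all kernels of order $r$ satisfying {\bf(H)}. Let $\cG_m$ be the set of centered subgaussian laws with $\kappa_k=0$ for $3\leq k\leq m$. Thus $\cG_1=\cG_2$ consists of all centered subgaussian laws.

\begin{theorem}\label{thm:main}
Let $r\geq2$, $J\geq r-1$ and $m=\lfloor J/(r-1)\rfloor$.
\begin{enumerate}
\item[(i)] We have $\cL_{r,J}\subset\cG_m$. More precisely, under {\bf(C$_J$)} and {\bf(H)} there is a constant $C=C(r,J,C_0,\gamma)$ such that
\[
|\kappa_k(W_T)|\leq CM^k\,\frac{(\log T)^2}{\sqrt T}\qquad\text{for }3\leq k\leq m\text{ and }T\geq r.
\]
\item[(ii)] If $m=1$, then $\cL_{r,J}$ is exactly the set of centered subgaussian laws.
\item[(iii)] If $m\geq2$ and $\mu\in\cG_m$ has variance $v$, then
\[
(1-\varepsilon)\mu+\varepsilon N(0,v)\in\cL_{r,J}\qquad\text{for every }\varepsilon\in(0,1].
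\]
In particular, $\cL_{r,J}$ is dense in $\cG_m$ in total variation.
\end{enumerate}
Moreover, for any sequence $\rho_n>0$, the examples in (ii) and (iii) can be chosen so that
\begin{equation}\label{eq:extra}
X_t\text{ is uniform on }[0,1],\qquad \E U_T=\theta(h)=0,\qquad \alpha(n;D)\leq\rho_n\ \text{ a.s. for }|D|\leq J.
\end{equation}
\end{theorem}

Part (iii) relies on the following statement, which involves no mixing.

\begin{proposition}\label{prop:gauss}
Let $m\geq1$, and let $\mu$ be a subgaussian law whose first $m$ moments are those of $N(0,1)$. Suppose that $\mu\geq c\,N(0,1)$ as measures for some $c>0$. Then for every large $K$ there are $m$-wise independent standard Gaussian variables $G_1,\ldots,G_K$ such that $K^{-1/2}\sum_aG_a$ has law exactly $\mu$.
\end{proposition}

\begin{remark}
By part (ii), subgaussian tails are all that the hypotheses of Proposition \ref{prop:han} imply about a centered limit law. For instance, $W_T$ can converge along a subsequence to a fair sign. By \eqref{eq:extra}, this is caused neither by bias nor by slow mixing.
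\end{remark}

\begin{remark}
For $m\geq2$ the theorem identifies $\cL_{r,J}$ only up to the contamination in (iii). We do not decide which of the remaining laws in $\cG_m$ occur. Some lower bound on $\mu$ is needed in Proposition \ref{prop:gauss}: pairwise independence gives $\E[\sum_aG_a\mid G_1]=G_1$, so the sum cannot be bounded.
\end{remark}

We next compare with earlier constructions. Kernels that live on a null set of $P_X^{\otimes2}$, and there recognize two observations of one trajectory, appear in Aaronson et al.\ \cite{A96} and in Dehling, Giraudo and Voln\'y \cite{DGV23}. We borrow this device and combine it with two standard ones: sharing a secret bit through a parity, and repeating a weak correlation in infinitely many coordinates. Failures of the central limit theorem under limited independence are due to Janson \cite{J88} and Bradley and Pruss \cite{BP09}, among others. The constraint on signs of block sums in Section \ref{sec:stat} is in the spirit of \cite{BP09}. Those works concern sample means, for which boundedness and geometric $\alpha$-mixing would force Gaussian limits. Finally, Proposition \ref{prop:song} and its vector version \cite{HST26} impose no independence on the summands. Proposition \ref{prop:gauss} does, and its proof is different.

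\subsection{Discussion of the mixing assumptions}

The examples behind Theorem \ref{thm:main} are not stationary. We first show that stationarity moves neither the threshold for concentration nor the thresholds for the cumulants.

\begin{theorem}\label{thm:stat}
Let $r\geq2$, $J\geq0$, $m=\lfloor J/(r-1)\rfloor$ and $\rho_n>0$. There are a strictly stationary sequence and a kernel satisfying {\bf(C$_J$)}, {\bf(H)} and \eqref{eq:extra}, with the following property.
\begin{enumerate}
\item[(i)] If $m=0$, then $\liminf_T\Var(U_T)>0$. Hence $U_T-\E U_T$ does not tend to $0$ in probability.
\item[(ii)] If $m\geq1$, then $\liminf_T\kappa_k(W_T)>0$ for $k=\max(m+1,3)$. Hence no subsequence of $W_T$ has a Gaussian limit.
\end{enumerate}
\end{theorem}

Thus $r-1$ is the least depth for which Proposition \ref{prop:han} holds. For $k\geq3$, the least depth that forces $\kappa_k(W_T)\to0$ is $k(r-1)$. A stationary ergodic example in which the centered law of large numbers fails was given in \cite[Proposition 4.2]{DGV23}, with an unbounded kernel.

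Second, Han's main theorem \cite[Theorem 2.1]{Han18} assumes in addition that the sequence is stationary and $\beta(n)\lesssim n^{-1}$, in order to obtain a bias of order $T^{-1/2}$. In the presence of {\bf(C$_{r-1}$)} no rate is needed, and more is true. Put $h_1(x)=\int h(x,\cdot)\,dP_X^{\otimes(r-1)}-\theta(h)$.

\begin{theorem}\label{thm:beta}
Suppose {\bf(C$_{r-1}$)} and {\bf(H)} hold and $\beta(n)\to0$. Then
\[
\Big\|U_T-\theta(h)-\frac rT\sum_{t=1}^Th_1(X_t)\Big\|_2=o(T^{-1/2}).
\]
\end{theorem}

In particular, $\E U_T-\theta(h)=o(T^{-1/2})$. Together with Proposition \ref{prop:han}, this gives the conclusion of \cite[Theorem 2.1]{Han18}. If the sequence is also stationary, Ibragimov's central limit theorem for bounded sequences with summable $\alpha$-mixing coefficients \cite{I62} gives
\[
\sqrt T\,(U_T-\theta(h))\Rightarrow N\Big(0,\ r^2\sum_{t\in\Z}\Cov(h_1(X_0),h_1(X_t))\Big).
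\]

\subsection{An application to functional time series}

Unlimited depth gives normality with no $\beta$-mixing and no regularity of the kernel.

\begin{corollary}\label{cor:clt}
Suppose {\bf(H)} holds and {\bf(C$_J$)} holds for every $J$, with constants that may depend on $J$. Then the L\'evy distance between the law of $W_T$ and $N(0,\Var W_T)$ tends to zero.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:han} the variances are bounded, so it suffices to consider subsequences along which they converge. By Theorem \ref{thm:main}(i) every cumulant of order at least three tends to zero. The method of moments finishes the proof.
\end{proof}

\begin{example}[Functional autoregression]
Let $\{X_t\}$ be the stationary solution of $X_{t+1}=aX_t+\epsilon_{t+1}$ in a separable Hilbert space. Here $0<|a|<1$, and the $\epsilon_t$ are i.i.d.\ centered Gaussian with a covariance operator of infinite rank. Use standardized coordinates in an eigenbasis of that operator. The average of the products of corresponding coordinates of $X_0$ and $X_n$ converges a.s.\ to $a^n$, whereas it converges to $0$ under the product law. Hence $\beta(n)=1$ for all $n$.

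Given $X_D$, the coordinates after time $\max D$ are independent Gaussian Markov chains. Their correlations at lag $n$ are at most $|a|^n$ in modulus. The maximal correlation of a Gaussian pair is the modulus of its correlation, so the Markov property and Lemma \ref{lem:cf} give $\alpha(n;D)\leq|a|^n$ for every finite $D$. Corollary \ref{cor:clt} therefore applies to every bounded symmetric measurable kernel of every order.
\end{example}

\section{Proofs}

We begin by recalling Han's decomposition. Call $\pi\subset[T]$ a \emph{prefix} if $|\pi|\leq r-1$. For $t\in[T]$ with $t>\max\pi$, put
\[
g_{\pi,t}:=T^{-(r-1-|\pi|)}\sum_\tau\Big(\E[h(X_\tau)\mid X_\pi,X_t]-\E[h(X_\tau)\mid X_\pi]\Big),
\]
where the sum runs over those $\tau\subset[T]$ whose $|\pi|+1$ smallest elements form $\pi\cup\{t\}$. Then $g_{\pi,t}$ is a function of $(X_\pi,X_t)$, it is bounded by $2M$, and $\E[g_{\pi,t}\mid X_\pi]=0$. Telescoping gives
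\begin{equation}\label{eq:dec}
W_T=T^r\binom Tr^{-1}\sum_\pi T^{-|\pi|}Z_\pi,\qquad Z_\pi:=T^{-1/2}\sum_tg_{\pi,t},\qquad \sum_\pi T^{-|\pi|}\leq r.
\end{equation}
Under {\bf(C$_{r-1}$)} we may apply Lemma \ref{lem:mom} conditionally on $X_\pi$. For each fixed $p$ this yields
\begin{equation}\label{eq:mom}
\|Z_\pi\|_p\lesssim M\qquad\text{and}\qquad\|W_T\|_p\lesssim M.
\end{equation}
In particular, all moments and cumulants of $W_T$ pass to subsequential limits.

We also use the covariance inequality of Lemma \ref{lem:mom} conditionally. Assume {\bf(C$_J$)} and $|D|\leq J$. Let $f$ be a function of $(X_D,X_{(\max D,j]})$ and $f'$ a function of $(X_D,X_{[j+q,\infty)})$, both bounded by one. Then
\begin{equation}\label{eq:cov}
|\Cov(f,f'\mid X_D)|\leq4C_0e^{-\gamma q}\quad\text{a.s.}
\end{equation}

\subsection{Bounding the cumulants}

Inequality \eqref{eq:cov} separates a past from a future, whereas the index sets in a joint cumulant are interlaced. The next lemma separates interlaced sets. Only the points of the prefixes count towards the depth.

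\begin{lemma}\label{lem:fact}
Assume {\bf(C$_J$)}, and let $|D|\leq J$ and $q\geq1$. For $i\in[k]$ let $g_i$ be a function of $(X_{\pi_i},X_{s_i})$ bounded by one, where $\pi_i\subset D$, $s_i>\max\pi_i$, and $s_i$ is at distance at least $q$ from $D$. Suppose that the points of $D\cup\{s_1,\ldots,s_k\}$ are colored red and blue, so that each $\pi_i\cup\{s_i\}$ has a single color and points of different colors are at distance at least $q$. Let $R$ and $B$ be the products of the red and of the blue $g_i$. Then
\[
|\Cov(R,B)|\leq C(k,J,C_0)\,e^{-\gamma q}.
\]
\end{lemma}

\begin{proof}
Write $D=\{d_1<\cdots<d_N\}$, $d_0=-\infty$, $d_{N+1}=\infty$ and $\delta=e^{-\gamma q}$. Let $\E_l$ and $\Cov_l$ refer to conditioning on $X_{d_1},\ldots,X_{d_l}$. Let $R_l$ and $B_l$ be the products of the red and of the blue $g_i$ with $s_i>d_l$. We show by backward induction on $l$ that $|\Cov_l(R_l,B_l)|\lesssim\delta$ a.s. The case $l=0$ is the claim.

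List the points $s_i\in(d_l,d_{l+1})$ in increasing order and group them into maximal runs of one color. Let $f_1,\ldots,f_p$ be the products of the $g_i$ over these runs. Each $f_u$ depends only on $X_{d_1},\ldots,X_{d_l}$ and on the observations in its run. Consecutive runs are at least $q$ apart, and the last run ends at least $q$ before $d_{l+1}$. Using \eqref{eq:cov}, split off the runs from left to right in each of $\E_l[R_lB_l]$, $\E_lR_l$ and $\E_lB_l$. This gives
\[
\Cov_l(R_l,B_l)=\Big(\prod_{u=1}^p\E_lf_u\Big)\Cov_l(R_{l+1},B_{l+1})+O(\delta).
\]
Since $R_{N+1}=B_{N+1}=1$, this settles the case $l=N$.

For $l<N$, suppose by symmetry that $d_{l+1}$ is red. We have
\[
\Cov_l(R_{l+1},B_{l+1})=\E_l\Cov_{l+1}(R_{l+1},B_{l+1})+\Cov_l(\E_{l+1}R_{l+1},B_{l+1}).
\]
The first term is $O(\delta)$ by induction. Apart from $X_{d_1},\ldots,X_{d_l}$, the variable $\E_{l+1}R_{l+1}$ depends only on $X_{d_{l+1}}$, and $B_{l+1}$ depends only on times from $d_{l+1}+q$ on. So the second term is $O(\delta)$ by \eqref{eq:cov}.
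\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By scaling, take $M=1/2$. Fix $3\leq k\leq m$ and put $q=\lceil(k/\gamma)\log T\rceil$. By \eqref{eq:dec}, $\kappa_k(W_T)$ is a bounded multiple of
\[
\sum_{\pi_1,\ldots,\pi_k}T^{-\sum_i|\pi_i|}\,\kappa(Z_{\pi_1},\ldots,Z_{\pi_k}).
\]
The choices in which $\pi_i$ and $\pi_{i'}$ are at distance less than $q$ for some $i\neq i'$ have total weight $O(q/T)$. By \eqref{eq:mom} and H\"older's inequality they contribute $O(q/T)$.

Fix any other choice and let $D=\bigcup_i\pi_i$, so that $|D|\leq k(r-1)\leq J$. Delete from each $Z_{\pi_i}$ the terms $g_{\pi_i,s}$ for which $s$ is at distance less than $q$ from $D$. This changes $Z_{\pi_i}$ by $O(q/\sqrt T)$ pointwise. By \eqref{eq:mom} it changes the joint cumulant by $O(q/\sqrt T)$. What remains is
\[
T^{-k/2}\sum_{s_1,\ldots,s_k}\kappa(g_{\pi_1,s_1},\ldots,g_{\pi_k,s_k}).
\]

Suppose the $s_i$ split into two nonempty groups at distance at least $q$. Color the groups red and blue, and give each $\pi_i$ the color of $s_i$. Apply Lemma \ref{lem:fact} to every subproduct. Its expectation is then within $O(T^{-k})$ of the value it would have if the red and blue families were independent. The joint cumulant is a fixed polynomial in these expectations, and it vanishes under such independence. It is therefore $O(T^{-k})$.

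There are $O(Tq^{k-1})$ choices of $(s_1,\ldots,s_k)$ with no such splitting. Altogether,
\[
|\kappa_k(W_T)|\lesssim qT^{-1/2}+T^{-k/2}+q^{k-1}T^{1-k/2}\lesssim(\log T)^2/\sqrt T.
\]
By \eqref{eq:mom}, every limit law is centered and has $\kappa_k=0$ for $3\leq k\leq m$. It is subgaussian by Proposition \ref{prop:han}.
\end{proof}

\subsection{Realizing the limit laws}

The construction has two parts. We first show that the array of values $h(X_\tau)$ can be prescribed freely, subject to one independence property. We then design an array in which $K$ sums of signs can be read, each only with the help of its own $r-1$ earlier observations. Conditioning on $J$ observations gives access to at most $m$ of these sums.

Call $(D,P,F)$ a \emph{$J$-split} if $|D|\leq J$, $P=(\max D,j]$ and $F=[j+n,\infty)$ for some $j>\max D$ and $n\geq1$. Given a random array $\xi=(\xi_\tau)$ and a $J$-split, put
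\[
\Xi_1:=(\xi_\tau:\ \tau\subset D\cup P),\qquad \Xi_2:=(\xi_\tau:\ \tau\subset D\cup F,\ \tau\not\subset D).
\]

\begin{lemma}\label{lem:enc}
Let $\xi$ have entries in $\{-1,0,1\}$, and suppose that $\Xi_1$ and $\Xi_2$ are independent for every $J$-split. Let $\rho_n>0$. There are variables $X_t$, uniform on $[0,1]$, and a symmetric measurable $h:[0,1]^r\to\{-1,0,1\}$ such that:
\begin{enumerate}
\item[(a)] $h(X_\tau)=\xi_\tau$ a.s.\ for every $\tau$, and $h=0$ Lebesgue-a.e.;
\item[(b)] $\alpha(n;D)\leq\min(\rho_n,e^{-n})$ a.s.\ whenever $|D|\leq J$;
\item[(c)] $\{X_t\}$ is strictly stationary if the law of $\xi$ is shift invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\rho_n$ is nonincreasing and $\rho_n\leq e^{-n}$.

{\bf Step I: the sequence.} Given $\xi$, draw vectors $(Y_{\tau,t,i})_{t\in\tau}\in\{-1,1\}^\tau$, independently over $\tau$ and $i\in\N$, with density
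\[
1+\rho_{\diam\tau}\,\xi_\tau\prod_{t\in\tau}y_t
\]
with respect to the uniform law. Every proper subvector consists of independent fair signs. Let $\Lambda$ be the collection of $r$-subsets of $\Z$ that contain $0$, and set
\[
X_t:=(Y_{t+\lambda,t,i})_{\lambda\in\Lambda,\,i\in\N}.
\]
Then $X_t$ is uniform on $\{-1,1\}^{\Lambda\times\N}$. We identify this probability space with $[0,1]$ by a measure-preserving isomorphism. Property (c) is clear.

{\bf Step II: the kernel.} For a vector $d=(d_1,\ldots,d_r)$ of distinct integers with $d_1=0$, put $\lambda_b=\{d_1,\ldots,d_r\}-d_b$ and
\[
H_d(x_1,\ldots,x_r):=\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\prod_{b=1}^rx_b(\lambda_b,i).
\]
If exactly one $H_d$ is nonzero, let $h$ be its sign. Otherwise let $h=0$. Permuting the arguments permutes the family $(H_d)$, so $h$ is symmetric. By the strong law of large numbers, all $H_d$ vanish a.s.\ at independent uniform arguments.

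Now evaluate at $(X_{t_1},\ldots,X_{t_r})$. If $d_b=t_b-t_1$ for all $b$, then $H_d=\rho_{\diam\tau}\,\xi_\tau$ a.s. For any other $d$ the sets $t_b+\lambda_b$ are not all equal. The factors are then independent fair signs, and $H_d=0$ a.s. This proves (a).

{\bf Step III: mixing.} Fix a $J$-split and events $A\in\cF_P$ and $B\in\cF_F$. Given $(\xi,X_D)$, the vectors indexed by $(\tau,i)$ remain independent. Consider the parts of one such vector that lie in $P$ and in $F$. They are conditionally independent unless $\tau\subset D\cup P\cup F$ and $\tau$ meets both $P$ and $F$. In that case $\diam\tau\geq n$. The two parts then have uniform marginals and joint density $1+c\prod_{t\in\tau\cap P}y_t\prod_{t\in\tau\cap F}y_t$ with $|c|\leq\rho_n$. Their maximal correlation is $|c|$. By Lemma \ref{lem:cf},
\[
|\Cov(\mathbf 1_A,\mathbf 1_B\mid\xi,X_D)|\leq\rho_n.
\]

Since proper subvectors are uniform, $\P(A\mid\xi,X_D)$ is a function of $(\Xi_1,X_D)$, and $\P(B\mid\xi,X_D)$ is a function of $(\Xi_2,X_D)$. The law of $X_D$ given $\xi$ depends only on $\Xi_1$, so $\Xi_2$ is independent of $(\Xi_1,X_D)$. The two conditional probabilities are therefore independent given $X_D$. The law of total covariance now gives $|\Cov(\mathbf 1_A,\mathbf 1_B\mid X_D)|\leq\rho_n$ a.s. Letting $A$ and $B$ range over countable generating algebras proves (b).
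\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
The point mass at $0$ is obtained with $h=0$. Every other law in question is the law of $c\sum_{a=1}^KG_a$, for some $c>0$ and some $m$-wise independent standard Gaussian variables $G_a$. For (ii) this is Proposition \ref{prop:song}. For (iii) it is Proposition \ref{prop:gauss} after rescaling, because the mixture has the first $m$ moments of $N(0,v)$. Since $h$ can be multiplied by a constant, it suffices to realize one positive multiple of $\sum_aG_a$.

{\bf Step I: the array.} Put $T_0=0$, $\ell_s=(1+T_{s-1})^2$ and $T_s=T_{s-1}+rK\ell_s$. The stages $(T_{s-1},T_s]$, $s\geq1$, use independent randomness. Divide stage $s$ into consecutive intervals of length $\ell=\ell_s$, in the order
\[
Q_{1,1},\ldots,Q_{1,r-1},\ \ Q_{2,1},\ldots,Q_{2,r-1},\ \ \ldots,\ \ Q_{K,1},\ldots,Q_{K,r-1},\ \ V_1,\ldots,V_K.
\]
We call $Q_{a,1},\ldots,Q_{a,r-1}$ the \emph{keys} of $a$.

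Take a fresh copy of $(G_1,\ldots,G_K)$. Let $N_a$ be the quantile transform of $G_a$ to the law of a sum of $\ell$ independent fair signs. Choose $(\eta_t)_{t\in V_a}$ uniformly among the sign vectors with sum $N_a$, conditionally independently over $a$. The signs in any $m$ of the intervals $V_a$ are then independent and fair. By the central limit theorem, $(N_a/\sqrt\ell)_a\Rightarrow(G_a)_a$ as $\ell\to\infty$. Set
\[
\xi_\tau:=\eta_{t_r}\quad\text{if }(t_1,\ldots,t_r)\in Q_{a,1}\times\cdots\times Q_{a,r-1}\times V_a\text{ for some stage and some }a,
\]
and $\xi_\tau:=0$ otherwise.

{\bf Step II: independence.} Fix a $J$-split. It suffices to treat one stage. Call $a$ \emph{unlocked} if $D$ meets all its keys. At most $m$ values of $a$ are unlocked. There is nothing to prove unless both $\Xi_1$ and $\Xi_2$ contain signs from this stage. So let $\eta_t$, with $t\in V_a$, be any sign in $\Xi_1$, and let $\eta_{t'}$, with $t'\in V_{a'}$, be any sign in $\Xi_2$.

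Then $t\leq j<t'$, and so $a\leq a'$. All keys lie to the left of $t$ and thus miss $F$. Hence $a'$ is unlocked. If $a<a'$, the keys of $a$ lie to the left of $\max D$ and thus miss $P$. Hence $a$ is unlocked too. So $\Xi_1$ and $\Xi_2$ use disjoint sets of signs from at most $m$ intervals $V_a$, and they are independent.

{\bf Step III: the limit.} Apply Lemma \ref{lem:enc}. Since $\E\xi_\tau=0$, we obtain {\bf(C$_J$)} and \eqref{eq:extra}. With $N_a$ taken from stage $s$,
\[
\sum_{\tau\subset[T_s]}h(X_\tau)=\ell_s^{\,r-1}\sum_{a=1}^KN_a+O(T_{s-1}^r).
\]
Here $T_{s-1}^r=o(\ell_s^{\,r-1/2})$ and $T_s/\ell_s\to rK$. Therefore $W_{T_s}\Rightarrow r!\,(rK)^{1/2-r}\sum_aG_a$.
\end{proof}

\subsection{The stationary examples}\label{sec:stat}

We now place the pattern of keys and signs at random locations and at all scales.

\begin{proof}[Proof of Theorem \ref{thm:stat}]
If $m=1$, raise $J$ to $2(r-1)$, which only strengthens the claim. Put $K=m+1$. Then $K(r-1)>J$, and either $K=1$ or $K\geq3$.

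{\bf Step I: the signs.} The scales $\ell\in\{1,3,9,\ldots\}$ use independent randomness. At scale $\ell$ there is a sign $\eta_{a,t}$ at each site $(a,t)\in[K]\times\Z$. For $u\in\Z$, the \emph{cell} $u$ is the union of the $K$ windows
\[
V_a(u):=\{a\}\times[u+a\ell,\ u+(a+1)\ell),\qquad a\in[K].
\]
Mark the integers independently with probability $1/(4\ell)$. Call $u$ \emph{active} if it is the only marked integer in $(u-\ell,u+\ell)$. This has probability $p_\ell\geq1/(8\ell)$, and active cells are disjoint.

Given the marks, put independent fair signs outside the active cells, and fill the active cells independently as follows. If $K=1$, all signs in the cell equal a single fair sign. If $K\geq3$, the signs in the cell have density
\[
1+\prod_{a=1}^K\sign\Big(\sum_{(a,t)\in V_a(u)}\eta_{a,t}\Big)
\]
with respect to the uniform law. The sums are nonzero because $\ell$ is odd. In both cases, once a window is removed from a cell, the remaining signs are independent and fair.

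{\bf Step II: the array.} For $a\in[K]$ and $b\in[r-1]$ put $n_{a,b}=(a-1)(r-1)+b$ and
\[
I_{a,b}:=(10Kr+a-3n_{a,b})\ell+[0,\ell)\ \subset\ [7Kr\ell,\,10Kr\ell).
\]
Set $\xi_\tau:=\eta_{a,t_r}$, at scale $\ell$, if $t_r-t_b\in I_{a,b}$ for all $b\in[r-1]$. If no such $(\ell,a)$ exists, set $\xi_\tau:=0$. The intervals $I_{a,1}$ are disjoint as $(\ell,a)$ varies, so this is well defined. The law of $\xi$ is shift invariant and $\E\xi_\tau=0$.

If $\tau$ reads a site in $V_a(u)$, then each $t_b$ with $b<r$ lies in the key
\[
Q_{a,b}(u):=u+(3n_{a,b}-10Kr)\ell+(-\ell,\ell).
\]
For fixed $u$, these keys are disjoint, are ordered lexicographically in $(a,b)$, and lie to the left of $u-2\ell$.

{\bf Step III: independence.} Fix a scale and a $J$-split. Let $A_1$ and $A_2$ be the deterministic sets of sites read by $\Xi_1$ and $\Xi_2$. Sites in $A_1$ have $t\leq j$, and sites in $A_2$ have $t>j$. Call a cell \emph{exposed} if $A_1\cup A_2$ meets all its windows. We claim that an exposed cell $u$ either misses $A_1$ and has $u>j+2\ell$, or misses $A_2$ and has $u\leq j$.

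If $F$ meets a key of the cell, the first alternative holds. Suppose that $F$ misses all these keys, and suppose for contradiction that $A_2$ meets some $V_{a'}(u)$. Then $a'$ is unlocked, meaning that $D$ meets every $Q_{a',b}(u)$. For $a>a'$, the window $V_a(u)$ lies after time $j$. It is therefore met by $A_2$, and $a$ is unlocked. For $a<a'$, the keys of $a$ lie to the left of $\max D$ and miss $P\cup F$. Since $V_a(u)$ is met, $a$ is again unlocked. Thus $|D|\geq K(r-1)>J$, a contradiction. So the cell misses $A_2$ and meets $A_1$, which proves the claim.

Given the marks, the signs on $A_1\cup A_2$ are independent and fair except within exposed active cells. By the claim, the signs on $A_1$ and those on $A_2$ are conditionally independent. Their conditional laws depend only on the marks in $(-\infty,j+\ell)$ and in $(j+\ell,\infty)$, respectively. Hence they are independent, and Lemma \ref{lem:enc} gives a stationary sequence satisfying {\bf(C$_J$)} and \eqref{eq:extra}.

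{\bf Step IV: moments.} Write $S_T=\sum_{\tau\subset[T]}\xi_\tau$ as a finite sum $\sum w\eta$ over sites and scales. The weights are deterministic, and $0\leq w\leq\ell^{r-1}$ at scale $\ell$. Only scales $\ell\leq T$ and times $t\in[T]$ occur. Let $w(V)$ be the total weight of a window $V$. For large $T$, choose a scale $\ell_*$ with $T/(60Kr)<\ell_*\leq T/(20Kr)$. At this scale,
\begin{equation}\label{eq:full}
w(V_a(u))=\ell_*^{\,r}\qquad\text{for all }a\in[K]\text{ and }u\in[T/2,3T/4].
\end{equation}

Let $K=1$. Two distinct signs have covariance equal to the probability that they share an active cell. By \eqref{eq:full},
\[
\E S_T^2\geq\sum_{\ell,u}p_\ell\,w(V_1(u))^2\gtrsim T^{2r}.
\]
Since $U_T$ is bounded, this proves (i).

Let $K\geq3$, and let $S_T'$ be the same weighted sum of independent fair signs. Any $K-1$ of our signs are independent and fair, so $S_T$ and $S_T'$ have the same moments of order less than $K$. Given the marks, a product of $K$ distinct signs has mean zero unless the signs lie one in each window of an active cell. In that case its mean is $b_\ell^K$, where
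\[
b_\ell=\ell^{-1}\E|\epsilon_1+\cdots+\epsilon_\ell|\geq(3\ell)^{-1/2}
\]
for independent fair signs $\epsilon_i$. Using \eqref{eq:full}, we get
\[
\kappa_K(S_T)-\kappa_K(S_T')=\E S_T^K-\E(S_T')^K=K!\sum_{\ell,u}p_\ell\,b_\ell^K\prod_{a=1}^Kw(V_a(u))\gtrsim T^{K(r-1/2)}.
\]
On the other hand, $|\kappa_K(S_T')|\lesssim\sum w^K\lesssim T^{1+K(r-1)}=o(T^{K(r-1/2)})$. So $\liminf_T\kappa_K(W_T)>0$. By \eqref{eq:mom}, every limit law has $\kappa_K>0$. This proves (ii).
\end{proof}

\subsection{Removing the $\beta$-mixing rate}

The idea is that $\beta$-mixing is needed only for convergence in probability. Han's decomposition upgrades this to convergence in $L^2$.

\begin{proof}[Proof of Theorem \ref{thm:beta}]
Put $f(x_1,\ldots,x_r)=h(x_1,\ldots,x_r)-\theta(h)-\sum_ih_1(x_i)$. This kernel is bounded, and integrating out any $r-1$ of its arguments gives zero. We must show that $\|\sum_{\tau\subset[T]}f(X_\tau)\|_2=o(T^{r-1/2})$.

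{\bf Step I: separated boxes.} An $L$-box is a product of intervals $I_1<\cdots<I_r$ of lengths at most $L$ and mutual distances at least $L$. Let $Y$ be the sum of $f(X_\tau)$ over an $L$-box. We claim that
\begin{equation}\label{eq:box}
\|Y\|_2\leq\varepsilon(L)\,L^{r-1/2},
\end{equation}
where $\varepsilon(L)\to0$ does not depend on the box.

Telescope as in \eqref{eq:dec}. For each $i\in\{0,\ldots,r-1\}$ there are at most $L^i$ prefixes in $I_1\times\cdots\times I_i$. Each contributes $L^{r-1-i}$ times a sum over $I_{i+1}$ of bounded, conditionally centered terms. Lemma \ref{lem:mom} gives
\begin{equation}\label{eq:four}
\|Y-\E Y\|_4\lesssim L^{r-1/2}.
\end{equation}

Let $\E^*$ refer to the product of the laws of $X_{I_1},\ldots,X_{I_r}$. Put $q=\lceil L^{1/4}\rceil$ and consider $\E^*[f(X_\tau)f(X_{\tau'})]$. If $|t_i-t_i'|\geq q$, fix the other blocks and apply \eqref{eq:cov} with $D=\emptyset$. This makes $X_{t_i}$ and $X_{t_i'}$ independent at a cost of $O(e^{-\gamma q})$. If this can be done for at least $r-1$ values of $i$, the resulting expectation is zero. There are $O(L^{2r-2}q^2)$ other pairs $(\tau,\tau')$. Hence
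\[
\E^*Y^2\lesssim L^{2r}e^{-\gamma q}+L^{2r-2}q^2=o(L^{2r-1}).
\]
The true joint law of the blocks is within $(r-1)\beta(L)$ of the product law in total variation. Thus $Y/L^{r-1/2}\to0$ in probability, uniformly over boxes. Together with \eqref{eq:four}, this bounds $\E Y/L^{r-1/2}$. So $Y/L^{r-1/2}$ is bounded in $L^4$, and \eqref{eq:box} follows.

{\bf Step II: summing over scales.} For $L\in\{1,2,4,\ldots\}$, partition $[T]$ by the intervals $(iL,(i+1)L]$. Call $\tau$ \emph{$L$-separated} if its points lie in distinct, pairwise nonadjacent intervals of this partition. Only $O(T^{r-1})$ sets $\tau$ are not $1$-separated. Classify the others by the largest $L$ for which they are $L$-separated.

The class of $L$ is a disjoint union of $L$-boxes. In each of them, two sides lie in equal or adjacent intervals of the partition at scale $2L$. So there are $O((T/L)^{r-1})$ such boxes. By \eqref{eq:box},
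\[
\Big\|\sum_{\tau\subset[T]}f(X_\tau)\Big\|_2\lesssim T^{r-1}\Big(1+\sum_{L=2^i\leq T}\varepsilon(L)\sqrt L\Big)=o(T^{r-1/2}).\qedhere
\]
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:gauss}}

We start from independent Gaussian variables and change the law of their normalized sum to $\mu$. After a truncation, this disturbs the $m$-dimensional marginals by about $K^{-(m+1)/2}$. Repairing the marginals magnifies the disturbance by only $K^{m/2}$, so the procedure can be iterated.

\begin{proof}
Let $\Gamma=N(0,1)$, and let $\E$ and $\P$ refer to $x\sim\Gamma^K$. Put $S=K^{-1/2}\sum_ix_i$ and $\lambda=\log K$. Fix $a\in(0,1/4]$ with $\int e^{as^2}d\mu<\infty$. Let $\mathcal M$ be the space of signed measures $\nu$ on $\R$ that satisfy $\|\nu\|:=\int e^{as^2}d|\nu|<\infty$ and annihilate all polynomials of degree at most $m$. Then $\mu-\Gamma\in\mathcal M$. Below, $K$ is large, $A\subset[K]$ has $|A|\leq m$, and constants depend only on $m$ and $a$.

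{\bf Step I: lifting.} Let $w=\mathbf 1\{\|x\|_\infty\leq\max(\lambda,|S|)\}$. Condition on $S=s$ and on $x_A$, where $\|x_A\|_\infty\leq\lambda$ and $A$ may be empty. Each other coordinate is then Gaussian with variance at most one. Its mean $(\sqrt Ks-\sum_{i\in A}x_i)/(K-|A|)$ has modulus at most $\max(\lambda,|s|)/2$. Therefore
\begin{equation}\label{eq:cut}
\P(w=0\mid S=s,\,x_A)\leq\delta:=2Ke^{-\lambda^2/8},
\end{equation}
and $\delta$ decays faster than any power of $K$. Put $\tilde w=w/\E[w\mid S]$, so that $\tilde w\leq(1-\delta)^{-1}\leq2$. For a signed measure $\nu$ on $\R$, define a signed measure on $\R^K$ by
\[
\mathsf L\nu(dx):=\int\tilde w(x)\,\Gamma^K(dx\mid S=s)\,\nu(ds).
\]
The map $\mathsf L$ is linear and positive, $\mathsf L\Gamma=\tilde w\,\Gamma^K$, and the image of $\mathsf L\nu$ under $S$ is $\nu$.

{\bf Step II: the marginals are small.} Put $b=K^{-1/2}\sum_{i\in A}x_i$ and $v=|A|/K$. Let $k(s)$ be the density of $N(b,1-v)$ with respect to $\Gamma$. By Bayes' formula, the $x_A$-marginal of $\mathsf L\nu$ has density
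\[
e_A(x_A)=\int k(s)\,\E[\tilde w\mid S=s,\,x_A]\,\nu(ds)
\]
with respect to $\Gamma^A$. We claim that
\begin{equation}\label{eq:marg}
\|e_A\|_\infty\lesssim(\lambda/\sqrt K)^{m+1}\|\nu\|\qquad\text{for }\nu\in\mathcal M.
\end{equation}

Suppose first that $\|x_A\|_\infty>\lambda$. The integrand vanishes unless $|s|\geq\|x_A\|_\infty$. For such $s$ we have $|b|\leq m|s|/\sqrt K$, and so $k(s)\leq2e^{2|bs|}\leq2e^{as^2/2}$. Thus $|e_A|\leq4e^{-a\lambda^2/2}\|\nu\|$, which suffices.

Suppose next that $\|x_A\|_\infty\leq\lambda$. For complex $z$ define
\[
k_z(s):=(1-z^2v)^{-1/2}\exp\Big(\frac{2zbs-z^2vs^2-z^2b^2}{2(1-z^2v)}\Big),
\]
so that $k_1=k$. Both $|b|$ and $\sqrt v$ are at most $m\lambda/\sqrt K$. For a small constant $c_1>0$, the function $z\mapsto k_z(s)$ is therefore analytic on the disc $|z|\leq c_1\sqrt K/\lambda$, and $|k_z(s)|\lesssim e^{as^2}$ there. Its $j$th Taylor coefficient is a polynomial in $s$ of degree at most $j$. So $\int k_z\,d\nu$ vanishes to order $m+1$ at $z=0$, and the Schwarz lemma gives
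\[
\Big|\int k\,d\nu\Big|\lesssim(\lambda/\sqrt K)^{m+1}\|\nu\|.
\]
By \eqref{eq:cut}, $e_A$ differs from $\int k\,d\nu$ by $O(\delta\|\nu\|)$. This proves \eqref{eq:marg}.

{\bf Step III: repairing the marginals.} Let $\mathcal H\subset L^1(\Gamma^K)$ be the span of the functions of at most $m$ coordinates. Write $\Phi=\sum_{|A|\leq m}\Phi_A$ for the Hoeffding decomposition of $\Phi\in\mathcal H$. By \eqref{eq:marg} and Lemma \ref{lem:l1}, the linear functional $\Phi\mapsto\sum_A\E[\Phi_Ae_A]$ on $\mathcal H$ has norm at most $\varepsilon_K\|\nu\|$, where
\[
\varepsilon_K:=C\lambda^{m+1}/\sqrt K\to0.
\]
By the Hahn--Banach theorem it is represented by a function $R$ with $\|R\|_\infty\leq\varepsilon_K\|\nu\|$.

On bounded functions of at most $m$ coordinates, the functional equals $\int\Phi\,d\mathsf L\nu$. Hence all $m$-dimensional marginals of $\mathsf L\nu-R\,\Gamma^K$ vanish. The image of this measure under $S$ is $\nu-\nu'$, where $\nu'(ds)=\E[R\mid S=s]\,\Gamma(ds)$. For $j\leq m$, each monomial of $S^j$ involves at most $m$ coordinates, and it is integrable with respect to $|\mathsf L\nu|$. So $\nu-\nu'$ annihilates $s^j$. We conclude that
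\begin{equation}\label{eq:iter}
\nu'\in\mathcal M,\qquad|\nu'|\leq\|R\|_\infty\,\Gamma,\qquad\|\nu'\|\leq\sqrt2\,\varepsilon_K\|\nu\|.
\end{equation}

{\bf Step IV: iteration.} Put $\nu_0=\mu-\Gamma$ and $\nu_{n+1}=\nu_n'$, and let $R_n$ be the function attached to $\nu_n$ in Step III. By \eqref{eq:iter}, the series
\[
\Pi:=\Gamma^K+\sum_{n\geq0}\big(\mathsf L\nu_n-R_n\Gamma^K\big)
\]
converges in total variation, and $\sum_n\|R_n\|_\infty\leq2\varepsilon_K\|\nu_0\|$. The $m$-dimensional marginals of $\Pi$ equal $\Gamma^m$. Its image under $S$ is $\Gamma+\nu_0=\mu$.

It remains to check positivity. We have $\nu_0\geq-(1-c)\Gamma$ and $|\mathsf L\nu_{n+1}|\leq2\|R_n\|_\infty\Gamma^K$. Therefore
\[
\Pi\geq\Big(1-\frac{1-c}{1-\delta}-6\varepsilon_K\|\nu_0\|\Big)\Gamma^K\geq0
\]
for large $K$. Take $(G_1,\ldots,G_K)$ with law $\Pi$.
\end{proof}

\section{Auxiliary lemmas}

The first lemma combines the classical covariance inequality \cite{I62} with the integrated form of the Bernstein inequality of Merlev\`ede, Peligrad and Rio \cite[Theorem 1]{MPR09}. Neither requires stationarity.

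\begin{lemma}\label{lem:mom}
If $f$ is $\mathcal A$-measurable, $f'$ is $\mathcal B$-measurable and both are bounded by one, then $|\Cov(f,f')|\leq4\alpha(\mathcal A,\mathcal B;\P)$. If $Y_1,\ldots,Y_N$ are centered, bounded by one, and have $\alpha$-mixing coefficients at most $C_0e^{-\gamma n}$, then $\|\sum_iY_i\|_p\leq C(p,C_0,\gamma)\sqrt N$ for every $p\geq1$.
\end{lemma}

The maximal correlation $\varrho(\mathcal A,\mathcal B)$ is the supremum of the correlations between square integrable variables measurable with respect to $\mathcal A$ and $\mathcal B$. It dominates $\alpha(\mathcal A,\mathcal B;\P)$. The next lemma is due to Cs\'aki and Fischer; see \cite[Section 5]{B05}.

\begin{lemma}\label{lem:cf}
If the sigma fields $\mathcal A_i\vee\mathcal B_i$, $i\in\N$, are independent, then $\varrho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\sup_i\varrho(\mathcal A_i,\mathcal B_i)$.
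\end{lemma}

The last lemma follows from standard randomization and hypercontractivity arguments, as in \cite[Chapter 3]{PG99}. We include the proof.

\begin{lemma}\label{lem:l1}
Let $x_1,\ldots,x_K$ be independent, and let $\Phi=\sum_{|A|\leq m}\Phi_A(x_A)$, where each $\Phi_A$ is integrable and has mean zero in each of its arguments. Then
\[
\sum_A\|\Phi_A\|_1\leq6^m(K+1)^{m/2}\|\Phi\|_1.
\]
\end{lemma}

\begin{proof}
Let $x^+$ and $x^-$ be independent copies of $x$, and let $\epsilon$ be an independent uniform point of $\{-1,1\}^K$. Let $x^\epsilon$ have $i$th coordinate $x_i^+$ or $x_i^-$ according to the sign of $\epsilon_i$. Then $x^\epsilon$ has the law of $x$, and
\[
\Phi(x^\epsilon)=\sum_{|A|\leq m}c_A\prod_{i\in A}\epsilon_i,\qquad c_A=\E_\epsilon\Big[\Phi(x^\epsilon)\prod_{i\in A}\epsilon_i\Big].
\]
For fixed $\epsilon$, the conditional mean of $\Phi_B(x^\epsilon_B)$ given $x_A^+$ equals $\Phi_B(x_B^+)$ if $B\subset A$ and $\epsilon=1$ on $B$. It is zero otherwise. Hence $\E[c_A\mid x_A^+]=2^{-|A|}\Phi_A(x_A^+)$, and so $\|\Phi_A\|_1\leq2^m\E|c_A|$.

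Bonami's inequality states that $\|f\|_4\leq3^{m/2}\|f\|_2$ for polynomials $f$ of degree at most $m$ in independent fair signs. With H\"older's inequality it gives $\|f\|_2\leq3^m\|f\|_1$. There are at most $(K+1)^m$ sets $A$, so
\[
\sum_A|c_A|\leq(K+1)^{m/2}\Big(\sum_Ac_A^2\Big)^{1/2}\leq3^m(K+1)^{m/2}\,\E_\epsilon|\Phi(x^\epsilon)|.
\]
Taking expectations completes the proof.
\end{proof}

\end{document}
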